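\documentclass[11pt]{article}

\usepackage{natbib}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}

\newtheorem{Theorem}{{\bf Theorem}}
\newtheorem{Lemma}{{\bf Lemma}}
\newtheorem*{keywords}{\bf Keywords}
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\cL}{{\cal L}}
\newcommand{\cM}{{\cal M}}
\newcommand{\cD}{{\cal D}}
\newcommand{\cQ}{{\cal Q}}
\newcommand{\CV}{{\rm CV}}
\newcommand{\WAIC}{{\rm WAIC}}
\newcommand{\tr}{{\rm tr}}
\newcommand{\dv}{{\rm div}}

\title{A Universal James--Stein Correction of Priors Tuned by Cross Validation and WAIC}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In a regular statistical model, the hyperparameter chosen by the cross validation (CV) or by the widely
applicable information criterion (WAIC) converges to the one that minimizes the average generalization loss.
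We ask whether a hyperparameter computed from the training data ought to converge to this value.
For a prior $\varphi_0(w)\exp(-\lambda T(w))$ with a nonnegative penalty $T$, the answer is no.

Three facts are proved, for true parameters at which the penalty and its gradient do not vanish.
Firstly, multiplying the tuned prior by the penalty itself lowers the average generalization loss by
$\sigma^2/(2n^2)+o(1/n^2)$, where $\sigma^2/n$ is the asymptotic variance of the log penalty at the maximum
likelihood estimator. This holds in every dimension, for every smooth penalty, and whether or not the model contains the true
distribution. If it does, the same gain is obtained by subtracting $1/T$ from the tuned hyperparameter, and the
James--Stein constant $d-2$ is a special case.
Secondly, a function of several tuned penalties is a harmless multiplier in all regular problems if and only if it is concave.
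Lastly, in the realizable case, we bound the gain of arbitrary measurable rules for choosing the hyperparameter. As the range of the
penalty grows to the half line, the constant $1/2$ is the best possible, and only the correction $1/T$ attains it.
As the range grows to the whole line, the room for improvement vanishes.
\end{abstract}

\begin{keywords}
Hyperparameter, Cross validation, WAIC, James--Stein estimator, second order admissibility
\end{keywords}

\section{Introduction}

Many priors used in statistics and machine learning have the form
\[
\varphi_\lambda(w)=\varphi_0(w)\exp(-\lambda T(w)),
\]
where $T(w)\geq0$ is a penalty and its strength $\lambda$ is chosen from the data.
\citet{W2015} showed that, in a regular model, the average generalization loss depends on a fixed prior through a term
$\cM/n^2$, and that CV and WAIC \citep{W2010} estimate $\cM$ consistently. Hence their minimizer $\hat\lambda$ converges to the
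minimizer $\lambda^*$ of $\cM$. Such convergence is the usual meaning of asymptotic optimality of a
hyperparameter estimator \citep{Mu}.

The same paper contains a second formula, by which the prior changes the \emph{random} generalization loss at the larger order
$n^{-3/2}$. An error of order $n^{-1/2}$ in $\hat\lambda$ can be correlated with this term, and their product
is as large as $\cM/n^2$. Thus $\lambda^*$ is the best constant, but it need not be the right limit for a statistic.
In this paper we determine the right limit.

That tuning has a cost is known. For shrinkage of $d$ normal means, Stein's unbiased risk estimate selects the constant $d$,
whereas \citet{JS} use $d-2$; see \citet{TR}. The closest work is by \citet{Ju1}, who derived the $n^{-2}$ term of the
mean squared error of tuned estimators in Gaussian linear regression, including rescaled tuning criteria.
In that setting, \citet{Ju2} constructed estimators that match tuned isotropic ridge regression, and \citet{CZ} mixed a tuned
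estimator with maximum likelihood. For general models, \citet{DHH} derived the first order limit distribution of a tuned estimator.
These results leave three problems.

The first is whether the step from $d$ to $d-2$ has a counterpart for an arbitrary model and an arbitrary penalty.
We prove that it does. One tunes $\lambda$ as usual and then replaces the prior $\varphi_{\hat\lambda}(w)$ by $T(w)\varphi_{\hat\lambda}(w)$.
This correction uses no derivative, no information matrix, and no assumption that the model is correct.

The second is which other corrections are equally safe, in particular when several penalties are tuned.
We prove that, among multipliers which are functions of the penalties, they are exactly the concave functions.

The last is whether a better rule for choosing $\lambda$ exists. We prove an asymptotic identity for the gain of
any measurable rule of subpolynomial size. It gives sharpness and uniqueness of the correction, and shows
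that the one-sided bound on the penalty is what makes the improvement possible.

The ideas behind the proofs come from the theory of admissibility. For fixed priors in realizable models, the second order
predictive risk is an elliptic differential expression \citep{Hartigan1,Aslan,Komaki}, and a procedure is improved by a
multiplier whose square root is superharmonic \citep{Brown,GS,Komaki,Hartigan2}. Such a function usually has to be found separately for each model.
Our observation is that the equation solved by CV makes the penalty itself harmonic, so that no search is needed.
The lower bound adapts the method of \citet{Blyth}, \citet{Levit}, and \citet{Bickel}.

The paper has eight sections. Section 2 fixes the definitions, Section 3 states the theorems, and Section 4 applies them to the two models
of \citet{W2015}. Lemmas are proved in Section 5 and theorems in Section 6. Sections 7 and 8 contain discussions and the conclusion.

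\section{Basic Definitions}

Let $X^n=(X_1,\dots,X_n)$ be independent samples from a true density $q(x)$, and let $\EE[\;\;]$ be the expectation over $X^n$.
A statistical model is a family of positive densities $p(x|w)$, where $w$ belongs to a compact convex set $W\subset\RR^d$.
We put
\[
\ell_x(w)=\log p(x|w),\qquad L(w)=-\frac1n\sum_{i=1}^n\ell_{X_i}(w),\qquad \cL(w)=-\int q(x)\ell_x(w)dx,
\]
and denote minimizers of $L$ and $\cL$ by $\hat w$ and $w_0$. The true distribution is called realizable if $q(x)=p(x|w_0)$.

A prior $\varphi\geq0$ need not be normalized. The average over the posterior density, which is proportional to $\varphi e^{-nL}$, is written as
$\EE_\varphi[\;\;]$. The generalization loss, CV, and WAIC are
\begin{align*}
G(\varphi)&=-\int q(x)\log\EE_\varphi[p(x|w)]dx,\\
\CV(\varphi)&=\frac1n\sum_{i=1}^n\log\EE_\varphi[1/p(X_i|w)],\\
\WAIC(\varphi)&=\frac1n\sum_{i=1}^n\Bigl\{-\log\EE_\varphi[p(X_i|w)]+\EE_\varphi[\ell_{X_i}^2]-\EE_\varphi[\ell_{X_i}]^2\Bigr\}.
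\end{align*}
A prior $\hat\varphi$ which depends on $X^n$ is substituted into these formulas as a function of $w$.
Then $\EE[G(\hat\varphi)]$ is the average loss of the whole procedure, tuning included, and this is the quantity we study.
All data-dependent choices are assumed to be measurable.

\section{Main Results}

\subsection{Definitions and Conditions}

A function is called smooth if it is of class $C^\infty$ near $W$. Let $\|f\|$ be the largest absolute value on $W$
of $f$ and its partial derivatives up to the fourth order. A sequence $K_n\geq1$ is called \emph{slow} if $K_n=O(n^\varepsilon)$ for
every $\varepsilon>0$; any power of $\log n$ is an example. The true distribution ranges over a set $\cQ$, and
{\bf all remainder terms are uniform in $q\in\cQ$}.

\vskip3mm\noindent{\bf Regularity Conditions.}\\
(1) ({\bf Model}) Each $\ell_x$ is smooth, and $H(x)=1+\|\ell_x\|$ satisfies $\sup_{q\in\cQ}\int qH^rdx<\infty$ for every $r>0$.\\
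(2) ({\bf Optimal Parameter}) There are $c,\rho>0$ such that, for every $q\in\cQ$, the ball of radius $\rho$ about $w_0$ lies in $W$,
and $\cL(w)-\cL(w_0)\geq c|w-w_0|^2$ on $W$. The closure of the set of these $w_0$ is denoted by $W_\cQ$.\\
(3) ({\bf Priors}) The candidate priors are
\[
\varphi_\lambda=e^{f_\lambda},\qquad f_\lambda=f_0-\sum_{\alpha=1}^k\lambda_\alpha T_\alpha .
\]
The penalties $T=(T_1,\dots,T_k)$ are fixed smooth functions whose gradients are linearly independent at each point of $W_\cQ$.
The function $f_0$ is smooth and $\|f_0\|$ is bounded by a constant. It may depend on $X^n$, for example through other hyperparameters.

\vskip3mm\noindent{\bf Notations.}
Subscripts $j_1,j_2,\dots$ on a function denote partial derivatives, and repeated upper and lower indices are summed. At $w=w_0$ we define
\[
J=(\nabla^2\cL)^{-1},\quad F=\int q\,\nabla\ell_x\nabla\ell_x^{\top}dx,\quad \Sigma=JFJ,\quad
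F_{j_1j_2,j_3}=\int q\,(\ell_x)_{j_1j_2}(\ell_x)_{j_3}dx .
\]
Thus $\Sigma/n$ is the asymptotic covariance of $\hat w$. For functions $f$ and $g$, with all derivatives taken at $w_0$, we put
\begin{align*}
J(f,g)&=\nabla f^\top J\nabla g,\qquad \Sigma(f,g)=\nabla f^\top\Sigma\nabla g,\\
\cD f&=\tfrac12\tr\bigl((J+\Sigma)\nabla^2f\bigr)+C^{j_1}f_{j_1},\\
C^{j_1}&=J^{j_1j_2}J^{j_3j_4}F_{j_2j_3,j_4}-\tfrac12J^{j_1j_2}(J^{j_3j_4}+\Sigma^{j_3j_4})\cL_{j_2j_3j_4},\\
\cM(f)&=\cD f+\tfrac12J(f,f).
\end{align*}
The last quantity is the average mathematical relation of \citet{W2015} between the prior $e^f$ and the constant prior.

\vskip3mm\noindent{\bf Definition.} (Hyperparameters)
The \emph{optimal fixed hyperparameter} $\lambda^*$ is the minimizer of the quadratic function $\lambda\mapsto\cM(f_\lambda)$.
The \emph{tuned hyperparameter} $\hat\lambda$ is a minimizer of $\CV(\varphi_\lambda)$ or of $\WAIC(\varphi_\lambda)$
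over $|\lambda|\leq K_n$, where $K_n\to\infty$ is slow. A \emph{rule} is any statistic $\lambda_n$ whose absolute value is bounded by a slow sequence.

\vskip3mm\noindent{\bf Definition.} (Multipliers)
A \emph{multiplier} is a fixed bounded measurable function $\psi\geq0$ on $W$ which is positive and of class $C^\infty$ near $W_\cQ$.

\subsection{Main Theorems}

\begin{Theorem}\label{thm:1}
Assume the regularity conditions with $k=1$. Let $T\geq0$ on $W$ and $T>0$ on $W_\cQ$, and put
\[
\sigma^2=\Sigma(\log T,\log T),\qquad \tau^2=J(\log T,\log T).
\]
Then
\begin{equation}\label{eq:main}
\EE[G(T\varphi_{\hat\lambda})]=\EE[G(\varphi_{\hat\lambda})]-\frac{\sigma^2}{2n^2}+o\Bigl(\frac1{n^2}\Bigr).
\end{equation}
If the minimization is restricted to $0\leq\lambda\leq K_n$, then eq.(\ref{eq:main}) holds with $\leq$ in place of $=$.
More generally, every rule $\lambda_n$ satisfies
\begin{equation}\label{eq:general}
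n^2\,\EE[G(T\varphi_{\lambda_n})-G(\varphi_{\lambda_n})]=-\frac{\sigma^2}{2}+T(w_0)\tau^2\,\EE[\lambda^*-\lambda_n]+o(1).
\end{equation}
The corrected hyperparameter $\check\lambda=\hat\lambda-\min\{1/T(\hat w),K_n\}$ satisfies
\begin{equation}\label{eq:shift}
n^2\,\EE[G(\varphi_{\check\lambda})-G(\varphi_{\hat\lambda})]=\frac{\tau^2}{2}-\sigma^2+o(1).
\end{equation}
\end{Theorem}

\noindent Theorem \ref{thm:1} has four consequences.\\
(1) The gain in eq.(\ref{eq:main}) is positive whenever $F$ is positive definite. It has the same order as the entire effect
of a fixed prior on the average generalization loss.\\
(2) The corrected predictive distribution is $\EE_{\varphi_{\hat\lambda}}[T(w)p(x|w)]/\EE_{\varphi_{\hat\lambda}}[T(w)]$.
It is computed by weighting each existing posterior sample by its penalty. The hyperparameter must not be tuned again afterwards.\\
(3) By eq.(\ref{eq:general}), the same gain is available over every rule with $\EE[\lambda_n-\lambda^*]\to0$.
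Hence the defect cannot be removed by estimating $\lambda^*$ with a smaller variance.\\
(4) In the realizable case the information identity gives $\Sigma=J$, so eq.(\ref{eq:main}) and eq.(\ref{eq:shift}) give the same gain.
The limit of $\check\lambda$ makes $\cM$ \emph{larger} than its minimum by $\sigma^2/2$, and yet $\check\lambda$ makes $n^2\EE[G]$ \emph{smaller} by $\sigma^2/2$.
In the unrealizable case $\check\lambda$ may lose, whereas the multiplier $T$ does not.

\begin{Theorem}\label{thm:2}
Assume the regularity conditions. Let $\Psi$ be a bounded measurable nonnegative function on $T(W)\subset\RR^k$ which is positive and of class $C^\infty$ near $T(W_\cQ)$.
Then
\begin{align}
&n^2\,\EE[G(\Psi(T)\varphi_{\hat\lambda})-G(\varphi_{\hat\lambda})]\nonumber\\
&\qquad=\frac12\sum_{\alpha,\beta=1}^k\Bigl\{J(T_\alpha,T_\beta)\frac{\Psi_{\alpha\beta}}{\Psi}
+\Sigma(T_\alpha,T_\beta)(\log\Psi)_{\alpha\beta}\Bigr\}+o(1),\label{eq:multi}
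\end{align}
where $\Psi$ and its derivatives are evaluated at $T(w_0)$.
Suppose that $\Psi$ is a positive $C^\infty$ function on an open convex set $U\subset\RR^k$. Then the sum in eq.(\ref{eq:multi}) is nonpositive
for all models, true distributions, and penalties with $T(W)\subset U$ if and only if $\Psi$ is concave.
It is nonpositive for all such problems with $\Sigma=J$ if and only if $\sqrt\Psi$ is concave.
\end{Theorem}

For example, the sum and the geometric mean of nonnegative penalties are always harmless.

The last theorem compares CV with all other rules. A lower bound requires a family of true distributions, so we add a condition.

\vskip3mm\noindent{\bf Realizability Condition.}
We have $\cQ=\{p(\cdot|w);w\in O\}$ for an open set $O\subset W$. The Fisher information $J(w)^{-1}$ is of class $C^\infty$ on $O$.
Differentiation under the integral sign is allowed twice in $\int p(x|w)dx$ and once in $\int p(x|w)\nabla^2\ell_x(w)dx$.
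The function $f_0$ does not depend on the data.

\vskip3mm\noindent{\bf Definition.} (Tubes)
Let $k=1$, and regard $a=J(T,T)$, $\sigma^2$, and $\lambda^*$ as functions of the true parameter $w\in O$. The vector field $\xi=J\nabla T/a$
increases $T$ at unit speed. A \emph{tube} is an open set $V\subset O$ with a diffeomorphism $\Phi:(t_0,t_1)\times Y\to V$,
where $Y\subset\RR^{d-1}$ is open, such that
\[
T(\Phi(t,y))=t,\qquad \partial_t\Phi=\xi(\Phi).
\]
By flowing a small piece of a level set of $T$, one sees that every compact arc of an integral curve of $\xi$ lies in a tube.
We fix a probability density $\eta\in C_c^\infty(Y)$ and write $\langle u\rangle(t)=\int u(\Phi(t,y))\eta(y)dy$. For $d=1$ the variable $y$ is absent.

\begin{Theorem}\label{thm:3}
Assume the regularity and realizability conditions with $k=1$. The penalty may have either sign.
Let $V$ be a tube, let $\lambda_n$ be any rule, and denote its gain over CV or WAIC at the true parameter $w$ by
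\[
\Delta_n(w)=n^2\,\EE[G(\varphi_{\hat\lambda})-G(\varphi_{\lambda_n})].
\]
Then, for every $\chi\in C_c^\infty(t_0,t_1)$,
\begin{equation}\label{eq:identity}
\int\chi^2\Bigl\langle\frac{\Delta_n}{a}\Bigr\rangle dt
=2\int\chi'^2dt-\frac12\int\Bigl\langle\EE\bigl[\{\chi\,(\lambda^*-\lambda_n)-2\chi'\}^2\bigr]\Bigr\rangle dt+o(1).
\end{equation}
Consequently, the following hold for $t_0<t_2<t_3<t_1$.\\
{\rm(a)} If $\liminf_n\inf_V\Delta_n\geq0$, then
\[
\limsup_{n}\int_{t_2}^{t_3}\Bigl\langle\frac{\Delta_n}{a}\Bigr\rangle dt\leq\frac2{t_2-t_0}+\frac2{t_1-t_3}.
\]
{\rm(b)} If $t_0>0$, then
\[
\limsup_{n}\ \inf_V\frac{\Delta_n}{\sigma^2}\leq\frac12+\frac{2\pi^2}{\log^2(t_1/t_0)}.
\]
{\rm(c)} If $t_0>0$ and $\liminf_n\inf_V\Delta_n/\sigma^2\geq1/2$, then
\[
\limsup_{n}\int_{t_2}^{t_3}\Bigl\langle\EE\Bigl[\Bigl(\lambda_n-\lambda^*+\frac1T\Bigr)^2\Bigr]\Bigr\rangle\,t\,dt
\leq\frac{16}{\log(t_2/t_0)}+\frac{16}{\log(t_1/t_3)}.
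\]
\end{Theorem}

No continuity or convergence of $\lambda_n$ is assumed. Thus Theorem \ref{thm:3} covers the marginal likelihood, grid searches, and nested
cross validation, over any slowly growing range.

By Theorem \ref{thm:1}, the rule $\check\lambda$ has $\Delta_n/\sigma^2\to1/2$ uniformly. By (b), this constant is the best possible
as $t_1/t_0\to\infty$. By (c), as $t_0\to0$ and $t_1\to\infty$, a rule that attains it is forced to estimate
\[
\lambda^*-\frac1{T(w_0)}
\]
instead of $\lambda^*$. By (a), as $t_0\to-\infty$ and $t_1\to\infty$, a rule that never loses to CV has a vanishing gain.

\section{Examples}

In each example $W$ is an arbitrarily large compact convex subset of the natural parameter space.
Neither the correction nor its gain depends on $W$.

\subsection{Normal Distribution}

Let $p(x|m,s)$ be the normal density with mean $m$ and precision $s$, and let the prior be $s^\mu e^{-\lambda s}$.
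Suppose that $\lambda$ is tuned. The penalty $T=s$ has no zero and no critical point, and the correction raises $\mu$ by one after tuning.
If $q$ has all moments and kurtosis $\beta_2$, the asymptotic variance of the logarithm of the sample variance is $(\beta_2-1)/n$.
Hence the gain is $(\beta_2-1)/(2n^2)$.

If $q$ is normal, then $J={\rm diag}(1/s,2s^2)$ and
\[
\cM=(\mu-\lambda s)^2+2\mu-4\lambda s .
\]
Therefore CV estimates $\lambda^*=(\mu+2)/s$, the corrected rule estimates $(\mu+1)/s$, and the gain is $1/n^2$ at every true parameter.

Suppose instead that $\mu$ is tuned, as in the first experiment of \citet{W2015}. The penalty is $-\log s$, and the integral curves of $\xi$
are the lines on which $m$ is constant. As $W$ grows, the range of the penalty on such a line grows to $\RR$.
Hence Theorem \ref{thm:3}(a) applies, and the room for improvement vanishes. The two hyperparameters of one prior thus behave in opposite ways.

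\subsection{Linear Regression}

Let $y=w\cdot x+\mbox{noise}$, where the noise is normal with a known variance $v$, and $x$ has all moments and a positive definite second moment matrix $S$.
The distribution of $x$ is absorbed in the base measure. Let $f_0=0$ and $T=|w|^2/2$. Then $J=\Sigma=vS^{-1}$ and $C=0$. For $w_0\neq0$,
\[
\lambda^*-\frac1{T(w_0)}=\frac{\tr J}{w_0^\top Jw_0}-\frac2{|w_0|^2},\qquad
\frac{\sigma^2}2=\frac{2w_0^\top Jw_0}{|w_0|^4}.
\]
If $J$ is a multiple of the identity matrix, the first expression is $(d-2)/|w_0|^2$, which is the James--Stein rule.
The subtracted term $2/|w_0|^2$ stays the same for every design, and for ridge penalties in all other regular models, such as logistic regression.

If $W$ contains a ball about the origin, the backward integral curves of $\xi$ in this ball stay in it until $T$ reaches zero.
Hence $t_0$ can be arbitrarily small, and Theorem \ref{thm:3}(b) shows that the constant $1/2$ is sharp even for a fixed $W$.

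Finally, let $k$ groups of coefficients have their own ridge penalties $T_1,\dots,T_k$. If $S$ is block diagonal with respect to the groups,
then eq.(\ref{eq:multi}) with $\Psi=T_1\cdots T_k$ shows that the $k$ separate gains add up.

\section{Basic Lemmas}

The expansions of \citet{W2015} are stated for a fixed prior. We need them uniformly in the prior and with moment bounds,
so we derive them from the Laplace method \citep{TK}.

We write $Z_n=O_*(n^{-b})$ if $\sup_{q}\EE[|Z_n|^r]=O(n^{-br+\varepsilon})$ for all $r\geq1$ and $\varepsilon>0$.
Such bounds can be added and multiplied, and slow sequences are $O_*(1)$. An event is called negligible if its probability is $O(n^{-r})$ for every $r$.
By the Cauchy--Schwarz inequality, an $O_*$ bound for a variable whose moments all grow at most polynomially
need only be checked outside a negligible event.

\begin{Lemma}\label{lem:event}
There are constants $C_0,c_0>0$ such that, outside a negligible event,
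\begin{equation}\label{eq:good}
\|L\|\leq C_0,\qquad|\hat w-w_0|\leq\rho/2,\qquad L(w)-L(\hat w)\geq c_0|w-\hat w|^2\quad(w\in W).
\end{equation}
Moreover, $\hat w-w_0=O_*(n^{-1/2})$ and $\hat w-w_0=-J\nabla L(w_0)+O_*(n^{-1})$. The empirical mean at $\hat w$ of any fixed
product of derivatives of $\ell_x$ of order at most three differs from its $q$-mean at $w_0$ by $O_*(n^{-1/2})$.
\end{Lemma}
\noindent(Proof of Lemma \ref{lem:event})
By the Marcinkiewicz--Zygmund inequality, the empirical mean of a function bounded by a power of $H$ differs from its expectation by $O_*(n^{-1/2})$.
In particular $\|L\|\leq n^{-1}\sum_iH(X_i)\leq C_0$ outside a negligible event. Fix $\delta>0$. By this Lipschitz bound and a finite grid in $W$,
the derivatives of $L-\cL$ up to the second order are at most $\delta$ on $W$ outside a negligible event.

Since $\nabla^2\cL(w_0)\geq2c$, there is a fixed $r_0\leq\rho/2$ such that, for small $\delta$, we have $\nabla^2L\geq c$ on $|w-w_0|\leq r_0$
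and $L(w)-L(w_0)\geq cr_0^2/8$ on $|w-w_0|\geq r_0/2$. As $W$ is bounded, eq.(\ref{eq:good}) follows, and
$|\hat w-w_0|\leq|\nabla L(w_0)|/c=O_*(n^{-1/2})$. The Taylor expansion of $\nabla L(\hat w)=0$ at $w_0$ gives the linear approximation.
The last assertion follows from the first sentence of this proof and the mean value theorem. (Q.E.D.)

\vskip3mm\noindent{\bf Definition.}
Let $\kappa^f(g_1,\dots,g_m)$ be the joint cumulant of $g_1(w),\dots,g_m(w)$ under the posterior with prior $e^f$, and let $\kappa=\kappa^0$.
We put $\hat J=(\nabla^2L(\hat w))^{-1}$ and $v_g=\hat J\nabla g(\hat w)$.

\begin{Lemma}\label{lem:laplace}
Assume eq.(\ref{eq:good}). There is a constant $N$ such that, for all $K\geq1$ and all $C^4$ functions with $\|f\|,\|g\|,\|g_i\|\leq K$,
\begin{align}
\kappa^f(g_1,g_2)&=n^{-1}\nabla g_1\cdot v_{g_2}+O(K^Nn^{-2}),\label{eq:k2}\\
\kappa^f(g_1,g_2,g_3)&=n^{-2}\bigl\{\nabla^2g_1[v_{g_2},v_{g_3}]+\nabla^2g_2[v_{g_1},v_{g_3}]+\nabla^2g_3[v_{g_1},v_{g_2}]\nonumber\\
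&\qquad\quad-\nabla^3L[v_{g_1},v_{g_2},v_{g_3}]\bigr\}+O(K^Nn^{-5/2}),\label{eq:k3}\\
\kappa^f(g_1,g_2,g_3,g_4)&=O(K^Nn^{-5/2}),\label{eq:k4}\\
\kappa(g,L)&=\frac1{2n^2}\bigl\{\tr(\hat J\nabla^2g)-v_g^{j_1}\hat J^{j_2j_3}L_{j_1j_2j_3}\bigr\}+O(K^Nn^{-5/2}).\label{eq:kL}
\end{align}
Here the derivatives are taken at $\hat w$, and the implied constants depend only on $W,\rho,C_0,c_0$.
\end{Lemma}
\noindent(Proof of Lemma \ref{lem:laplace})
If $K>n^{1/100}$, the assertions hold for large $N$ because all terms are $O(K^4)$. Let $K\leq n^{1/100}$ and $u=\sqrt n(w-\hat w)$. Put
\[
Q_2=\tfrac12\nabla^2L[u,u],\qquad Q_3=\tfrac16\nabla^3L[u,u,u],\qquad R=\nabla f\cdot u-Q_3 .
\]
On $|u|\leq\log n$, the posterior density of $u$, divided by its value at $u=0$, is
\[
e^{-Q_2}\bigl\{1+n^{-1/2}R+O(K^2(1+|u|)^8/n)\bigr\}.
\]
On $|u|>\log n$ it is at most $\exp(-c_0|u|^2/2)$ for large $n$, so this region contributes less than any power of $n$ to each moment.
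Let $\gamma[\;\;]$ and $\kappa_\gamma$ be the expectation and the cumulants for the normal distribution ${\cal N}(0,\hat J)$.
Since $R$ is odd, $\gamma[R]=0$, and the posterior mean of a fixed monomial $P(u)$ is $\gamma[P]+n^{-1/2}\gamma[PR]+O(K^2/n)$.

Cumulants are polynomials in moments. Therefore, if $Z_i=P_i+n^{-1/2}\tilde P_i+O(K(1+|u|)^4/n)$, where $P_i$ and $\tilde P_i$ are
polynomials of degree at most three with coefficients $O(K)$, then
\begin{align}
\kappa^f(Z_1,\dots,Z_m)&=\kappa_\gamma(P_1,\dots,P_m)+n^{-1/2}\sum_{i=1}^m\kappa_\gamma(P_1,\dots,\tilde P_i,\dots,P_m)\nonumber\\
&\quad+n^{-1/2}\kappa_\gamma(P_1,\dots,P_m,R)+O(K^N/n).\label{eq:cum}
\end{align}
We apply this to $Z_i=\sqrt n(g_i(w)-g_i(\hat w))$, for which $P_i=\nabla g_i\cdot u$ and $\tilde P_i=\frac12\nabla^2g_i[u,u]$.
For $m=2$ the terms of order $n^{-1/2}$ vanish by parity, which gives eq.(\ref{eq:k2}). For $m=3,4$ the leading term vanishes by normality,
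which gives eq.(\ref{eq:k4}). Gaussian integration by parts shows, for a polynomial $Q$ and these linear $P_i$, that
\[
\kappa_\gamma(Q,P_1,\dots,P_m)=\gamma\bigl[\nabla^mQ[v_{g_1},\dots,v_{g_m}]\bigr],
\]
which gives eq.(\ref{eq:k3}).

For eq.(\ref{eq:kL}), take $f=0$, $g_1=g$, and $Z_2=n(L(w)-L(\hat w))$, so that $P_2=Q_2$, $\tilde P_2=Q_3$, and $R=-Q_3$.
A homogeneous polynomial $P$ of degree $m$ satisfies $\kappa_\gamma(P,Q_2)=(m/2)\gamma[P]$, as is seen by rescaling the covariance.
The leading term of eq.(\ref{eq:cum}) vanishes by parity, and the coefficient of $n^{-1/2}$ is
\[
\kappa_\gamma(\tilde P_1,Q_2)+\gamma[P_1Q_3]-\kappa_\gamma(P_1Q_3,Q_2)=\gamma[\tilde P_1]-\gamma[P_1Q_3].
\]
Since $\gamma[\tilde P_1]=\frac12\tr(\hat J\nabla^2g)$ and $\gamma[P_1Q_3]=\frac12v_g^{j_1}\hat J^{j_2j_3}L_{j_1j_2j_3}$, eq.(\ref{eq:kL}) follows. (Q.E.D.)

\vskip3mm\noindent{\bf Definition.}
Under the constant prior, one more observation $x$ changes the posterior mean of $f$ by $\delta_f(x)=\kappa^{\ell_x}(f)-\kappa(f)$. We put
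\[
\Lambda(f)=-\int q(x)\delta_f(x)dx .
\]
For each $X^n$, this is a \emph{linear} functional of $f$, and $|\Lambda(f)|\leq2\|f\|$.

\begin{Lemma}\label{lem:exp}
Let $K_n$ be slow. The following hold for all $f$ with $\|f\|\leq K_n$, with remainders bounded by random variables that do not depend on $f$.
\begin{align}
G(e^f)-G(1)&=\Lambda(f)+\frac{J(f,f)}{2n^2}+O_*(n^{-5/2}),\label{eq:G}\\
\Lambda(f)&=\frac1n\nabla f(w_0)\cdot(\hat w-w_0)+O_*(n^{-2}),\label{eq:Lam}\\
\CV(e^f)-\CV(1)&=\frac{\cM(f)}{n^2}+O_*(n^{-5/2}),\label{eq:CV}\\
\WAIC(e^f)-\CV(e^f)&=O_*(n^{-5/2}).\label{eq:WAIC}
\end{align}
For a fixed nonrandom $f$,
\begin{equation}\label{eq:ELam}
n^2\EE[\Lambda(f)]=\cD f+o(1).
\end{equation}
\end{Lemma}
\noindent(Proof of Lemma \ref{lem:exp})
For every prior, $|G|\leq\int qHdx$, and $|\CV|$ and $|\WAIC|$ are at most $2n^{-1}\sum_iH(X_i)^2$. Hence we may assume eq.(\ref{eq:good}).
Put $e_x=(K_n+H(x))^Nn^{-5/2}$. Both $\int qe_xdx$ and $n^{-1}\sum_ie_{X_i}$ are $O_*(n^{-5/2})$.

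Let $\Gamma(g)=\log\EE_1[e^g]$. The derivatives of $t\mapsto\Gamma(tg)$ are cumulants of $g$ under the prior $e^{tg}$. By Taylor's theorem and eq.(\ref{eq:k4}),
for $\|g\|\leq K_n+H(x)$,
\[
\Gamma(g)=\kappa(g)+\tfrac12\kappa(g,g)+\tfrac16\kappa(g,g,g)+O(e_x).
\]
It follows that
\begin{align}
&\log\EE_{e^f}[e^{\pm\ell_x}]-\log\EE_1[e^{\pm\ell_x}]=\Gamma(f\pm\ell_x)-\Gamma(f)-\Gamma(\pm\ell_x)\nonumber\\
&\qquad=\pm\kappa(f,\ell_x)+\tfrac12\kappa(f,\ell_x,\ell_x)\pm\tfrac12\kappa(f,f,\ell_x)+O(e_x).\label{eq:pm}
\end{align}
The Taylor expansion of $t\mapsto\kappa^{t\ell_x}(f)$ similarly gives
\begin{equation}\label{eq:delta}
\delta_f(x)=\kappa(f,\ell_x)+\tfrac12\kappa(f,\ell_x,\ell_x)+O(e_x).
\end{equation}
By integrating eq.(\ref{eq:pm}) with the upper sign,
\[
G(e^f)-G(1)=\Lambda(f)+\tfrac12\kappa(f,f,\cL)+O_*(n^{-5/2}).
\]
By Lemma \ref{lem:event}, $v_\cL=\hat w-w_0+O_*(n^{-1})$. Hence eq.(\ref{eq:k3}) gives
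\[
n^2\kappa(f,f,\cL)=\nabla^2\cL[v_f,v_f]+O_*(n^{-1/2})=J(f,f)+O_*(n^{-1/2}),
\]
which proves eq.(\ref{eq:G}). By eq.(\ref{eq:delta}) and eq.(\ref{eq:k3}), $\Lambda(f)=\kappa(f,\cL)+O_*(n^{-2})$, so eq.(\ref{eq:k2}) proves eq.(\ref{eq:Lam}).

By averaging eq.(\ref{eq:pm}) with the lower sign over $x=X_1,\dots,X_n$,
\[
\CV(e^f)-\CV(1)=\kappa(f,L)+\frac1{2n}\sum_{i=1}^n\kappa(f,\ell_{X_i},\ell_{X_i})+\tfrac12\kappa(f,f,L)+O_*(n^{-5/2}).
\]
We use Lemmas \ref{lem:event} and \ref{lem:laplace} and $v_L=0$. Up to $O_*(n^{-1/2})$, the three terms multiplied by $n^2$ are respectively
\begin{align*}
&\tfrac12\tr(J\nabla^2f)-\tfrac12f_{j_1}J^{j_1j_2}J^{j_3j_4}\cL_{j_2j_3j_4},\\
&\tfrac12\tr(\Sigma\nabla^2f)+f_{j_1}J^{j_1j_2}J^{j_3j_4}F_{j_2j_3,j_4}-\tfrac12f_{j_1}J^{j_1j_2}\Sigma^{j_3j_4}\cL_{j_2j_3j_4},\\
&\tfrac12J(f,f).
\end{align*}
Their sum is $\cM(f)$, which proves eq.(\ref{eq:CV}).

By Taylor's theorem and eq.(\ref{eq:k4}), the summands of $\CV(e^f)$ and $\WAIC(e^f)$ at $x=X_i$ are both equal to
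\[
-\kappa^f(\ell_x)+\tfrac12\kappa^f(\ell_x,\ell_x)-\tfrac16\kappa^f(\ell_x,\ell_x,\ell_x)+O(e_x),
\]
which proves eq.(\ref{eq:WAIC}). Finally, for a nonrandom prior, $\EE[G]$ with $n$ samples equals $\EE[\CV]$ with $n+1$ samples.
Comparison of eq.(\ref{eq:G}) and eq.(\ref{eq:CV}) gives eq.(\ref{eq:ELam}). (Q.E.D.)

\vskip3mm
The next lemma is the key step. Although $\cM$ does not give the loss of a data-dependent prior, it does give
the effect of a fixed multiplier on that prior, however the prior was chosen.

\begin{Lemma}\label{lem:key}
Let $\psi$ be a multiplier, and let $f$ depend on $X^n$ in any way, with $\|f\|$ bounded by a slow sequence. Then
\[
n^2\EE[G(\psi e^f)-G(e^f)]=\EE[\cM(f+\log\psi)-\cM(f)]+o(1).
\]
\end{Lemma}
\noindent(Proof of Lemma \ref{lem:key})
By using a cutoff function, choose a fixed smooth $g$ and $r>0$ such that $e^g=\psi$ within distance $r$ of $W_\cQ$.
Outside a negligible event, eq.(\ref{eq:good}) holds and $|\hat w-w_0|\leq r/2$. If moreover $H(x)\leq\sqrt n$, then $|f|+|\ell_x|=O(\sqrt n)$, so the
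posteriors with priors $e^f$ and $e^{f+\ell_x}$ give exponentially small mass to $|w-w_0|>r$.
Hence the log predictive densities at $x$ for the priors $\psi e^f$ and $e^{f+g}$ differ by an exponentially small amount.
In all other cases they differ by at most $2H(x)$. Therefore $\EE[|G(\psi e^f)-G(e^{f+g})|]$ is smaller than any power of $n$.

By eq.(\ref{eq:G}) and the linearity of $\Lambda$,
\[
n^2\{G(e^{f+g})-G(e^f)\}=n^2\Lambda(g)+J(f,g)+\tfrac12J(g,g)+O_*(n^{-1/2}).
\]
The term $\Lambda(f)$, which carries the cost of tuning, has canceled. Since $g$ is not random, eq.(\ref{eq:ELam}) applies.
Thus the expectation is $\EE[\cD g+J(f,g)+\frac12J(g,g)]+o(1)$, as asserted. (Q.E.D.)

\begin{Lemma}\label{lem:cons}
The value $\lambda^*$ is bounded, and
\begin{equation}\label{eq:foc}
\cD T_\alpha+J(f_\lambda,T_\alpha)=\sum_{\beta=1}^kJ(T_\alpha,T_\beta)(\lambda^*_\beta-\lambda_\beta).
\end{equation}
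Moreover $\hat\lambda=\lambda^*+O_*(n^{-1/4})$. If $k=1$ and the minimization is over $[0,K_n]$, then $\hat\lambda=\max\{\lambda^*,0\}+O_*(n^{-1/4})$.
\end{Lemma}
\noindent(Proof of Lemma \ref{lem:cons})
The quadratic function $\cM(f_\lambda)$ has bounded coefficients. Its Hessian $(J(T_\alpha,T_\beta))$ is uniformly positive definite by the
regularity conditions. Hence $\lambda^*$ is bounded. Both sides of eq.(\ref{eq:foc}) are equal to $-\partial\cM(f_\lambda)/\partial\lambda_\alpha$.
Let $\lambda^\circ$ minimize $\cM(f_\lambda)$ over the convex search region. For large $n$ it is $\lambda^*$ or $\max\{\lambda^*,0\}$, respectively.
By eq.(\ref{eq:CV}) and eq.(\ref{eq:WAIC}), $\cM(f_{\hat\lambda})-\cM(f_{\lambda^\circ})=O_*(n^{-1/2})$.
By strong convexity, this difference is at least a constant times $|\hat\lambda-\lambda^\circ|^2$. (Q.E.D.)

\vskip3mm
The last lemma replaces differentiation of a rule by an integration by parts over the true parameter.
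The symmetry used in its proof is that of the posterior Markov chain of \citet{Eaton}.
We write $\EE^w$ for the expectation over samples from $p(x|w)$.

\begin{Lemma}\label{lem:parts}
Assume the realizability condition. Then $\cD g=\dv(J\nabla g)$ on $O$ for every smooth $g$.
If $\nu\in C_c^\infty(O)$ is nonnegative and $f$ is as in Lemma \ref{lem:key}, then
\begin{equation}\label{eq:parts}
n^2\int_O\nu(w)\EE^w[G(e^f)-G(1)]dw=\int_O\EE^w\Bigl[\frac\nu2J(f,f)-J(\nu,f)\Bigr]dw+o(1),
\end{equation}
where $G$ and $J(\cdot,\cdot)$ refer to the true parameter $w$.
\end{Lemma}
\noindent(Proof of Lemma \ref{lem:parts})
Differentiating $\int p(x|w)dx=1$ twice gives $\Sigma=J$. Differentiating $J^{-1}=-\int p\,\nabla^2\ell_xdx$ gives
$\partial_{j_4}(J^{-1})_{j_2j_3}=\cL_{j_2j_3j_4}-F_{j_2j_3,j_4}$. Hence $\partial_{j_4}J^{j_4j_1}=C^{j_1}$, which is the first assertion.

Let $w$ be uniform on $W$, and given $w$, let $X_1,\dots,X_{n+1}$ be independent samples from $p(x|w)$. Under this joint distribution,
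posterior means for the constant prior are conditional expectations. Since $f$ is determined by $X^n$, the variable $\delta_f(X_{n+1})$ has conditional
mean zero given $X^n$. In the expectation of $\nu(w)\delta_f(X_{n+1})$, we may therefore replace $\nu(w)$ by its conditional mean given $X^{n+1}$,
and then subtract its conditional mean given $X^n$. This yields the exact identity
\begin{equation}\label{eq:dirichlet}
-\int_W\nu(w)\EE^w[\Lambda(f)]dw=\int_W\EE^w[\delta_f(X_{n+1})\delta_\nu(X_{n+1})]dw .
\end{equation}
For $w\in O$, by eq.(\ref{eq:delta}) and Lemmas \ref{lem:event} and \ref{lem:laplace},
\[
n^2\int p(x|w)\delta_f(x)\delta_\nu(x)dx=\Sigma(f,\nu)+O_*(n^{-1/2})=J(f,\nu)+O_*(n^{-1/2}).
\]
It remains to bound the integral over $W\setminus O$. Let $\Pi_m$ be the posterior given $X^m$ for the constant prior.
We have $|\delta_f|\leq2\|f\|$ and $|\delta_\nu(X_{n+1})|\leq\int\nu\,d\Pi_n+\int\nu\,d\Pi_{n+1}$. By conditioning on $X^m$,
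\[
\int_{W\setminus O}\EE^w\Bigl[\int\nu\,d\Pi_m\Bigr]dw=\int_O\nu(w)\EE^w[\Pi_m(W\setminus O)]dw .
\]
The support of $\nu$ has a positive distance from $W\setminus O$, so by Lemma \ref{lem:event} the right side is smaller than any power of $m$.
Thus $n^2\int\nu\,\EE^w[\Lambda(f)]dw=-\int_O\EE^w[J(\nu,f)]dw+o(1)$. Together with eq.(\ref{eq:G}), this proves eq.(\ref{eq:parts}). (Q.E.D.)

\section{Proofs of Theorems}

\subsection{Proof of Theorem 1, Multiplication by the Penalty}

In this subsection and the next, $T_0=T(w_0)$. By the chain rule, $\cD\log T=\cD T/T_0-(\tau^2+\sigma^2)/2$. Hence, by eq.(\ref{eq:foc}),
\begin{align*}
\cM(f_\lambda+\log T)-\cM(f_\lambda)&=\cD\log T+\frac{J(f_\lambda,T)}{T_0}+\frac{\tau^2}2\\
&=\frac{\cD T+J(f_\lambda,T)}{T_0}-\frac{\sigma^2}2=T_0\tau^2(\lambda^*-\lambda)-\frac{\sigma^2}2 .
\end{align*}
Lemma \ref{lem:key} with $\psi=T$ and $f=f_{\lambda_n}$ gives eq.(\ref{eq:general}). By Lemma \ref{lem:cons}, $\EE[\lambda^*-\hat\lambda]=o(1)$, which gives
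eq.(\ref{eq:main}). Under the restriction $\lambda\geq0$, the same lemma gives $\EE[\lambda^*-\hat\lambda]\leq o(1)$. (Q.E.D.)

\subsection{Proof of Theorem 1, Corrected Hyperparameter}

Put $h=\min\{1/T(\hat w),K_n\}$ and $\zeta=\sqrt n\,\nabla T(w_0)\cdot(\hat w-w_0)$. By Lemma \ref{lem:event} and eq.(\ref{eq:Lam}),
\[
h-\frac1{T_0}=-\frac{\zeta}{\sqrt n\,T_0^2}+O_*(n^{-1}),\qquad n^2\Lambda(T)=\sqrt n\,\zeta+O_*(1),\qquad\EE[\zeta^2]=T_0^2\sigma^2+o(1).
\]
Multiplying the first two equations and using eq.(\ref{eq:ELam}), we obtain
\[
\EE[h\,n^2\Lambda(T)]=\frac{\cD T}{T_0}-\sigma^2+o(1).
\]
Since $f_{\check\lambda}=f_{\hat\lambda}+hT$, eq.(\ref{eq:G}) gives
\[
n^2\{G(\varphi_{\check\lambda})-G(\varphi_{\hat\lambda})\}=h\,n^2\Lambda(T)+hJ(f_{\hat\lambda},T)+\frac{h^2}2J(T,T)+O_*(n^{-1/2}).
\]
Its expectation is $\EE[\cD T+J(f_{\hat\lambda},T)]/T_0-\sigma^2+\tau^2/2+o(1)$. The first term tends to zero by Lemma \ref{lem:cons},
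which proves eq.(\ref{eq:shift}). (Q.E.D.)

\subsection{Proof of Theorem 2}

Write $J_{\alpha\beta}=J(T_\alpha,T_\beta)$ and $\Sigma_{\alpha\beta}=\Sigma(T_\alpha,T_\beta)$. By the chain rule,
\begin{align*}
&\cM(f+\log\Psi(T))-\cM(f)=\sum_\alpha(\log\Psi)_\alpha\{\cD T_\alpha+J(f,T_\alpha)\}\\
&\qquad+\frac12\sum_{\alpha,\beta}\bigl\{(J_{\alpha\beta}+\Sigma_{\alpha\beta})(\log\Psi)_{\alpha\beta}+J_{\alpha\beta}(\log\Psi)_\alpha(\log\Psi)_\beta\bigr\}.
\end{align*}
For $f=f_{\hat\lambda}$, the first sum is $O_*(n^{-1/4})$ by Lemma \ref{lem:cons}. Since
$(\log\Psi)_{\alpha\beta}+(\log\Psi)_\alpha(\log\Psi)_\beta=\Psi_{\alpha\beta}/\Psi$, Lemma \ref{lem:key} gives eq.(\ref{eq:multi}).

If $\Psi$ is concave, so is $\log\Psi$. As $(J_{\alpha\beta})$ and $(\Sigma_{\alpha\beta})$ are positive semidefinite, the sum in eq.(\ref{eq:multi}) is nonpositive.
If $\Sigma=J$, the main term of eq.(\ref{eq:multi}) equals $2\sum_{\alpha,\beta}J_{\alpha\beta}(\sqrt\Psi)_{\alpha\beta}/\sqrt\Psi$, which is nonpositive when $\sqrt\Psi$ is concave.

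For the converses, take any $w_0\in U$, a small closed ball $W\subset U$ about it, and $T(w)=w$. For arbitrary positive definite matrices $A$ and $B$,
the model ${\cal N}(w,A)$ and the true distribution ${\cal N}(w_0,B)$ satisfy the regularity conditions with $J=A$ and $\Sigma=B$.
Let $A\to zz^\top$ for a vector $z$. Letting $B\to0$ gives $z^\top\nabla^2\Psi(w_0)z\leq0$, and taking $B=A$ gives $z^\top\nabla^2\sqrt\Psi(w_0)z\leq0$. (Q.E.D.)

\subsection{Proof of Theorem 3, Identity}

By Lemma \ref{lem:parts} and eq.(\ref{eq:foc}),
\[
\dv(\nu J\nabla T)=J(\nu,T)+\nu\cD T,\qquad a\lambda^*=\cD T+J(f_0,T).
\]
Therefore, for each real number $\lambda$,
\[
\frac\nu2J(f_\lambda,f_\lambda)-J(\nu,f_\lambda)=(\lambda-\lambda^*)\dv(\nu J\nabla T)+\frac{\nu a}2(\lambda-\lambda^*)^2+(\mbox{terms free of }\lambda).
\]
We apply eq.(\ref{eq:parts}) to $f_{\hat\lambda}$ and to $f_{\lambda_n}$, and subtract. Put $g_n=\lambda^*-\lambda_n$. By Lemma \ref{lem:cons},
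\begin{equation}\label{eq:weak}
\int\nu\Delta_ndw=\int\EE^w\Bigl[g_n\,\dv(\nu J\nabla T)-\frac{\nu a}2g_n^2\Bigr]dw+o(1).
\end{equation}
In the coordinates of the tube, let $dw=\Omega(t,y)\,dt\,dy$, and choose
\[
\nu=\frac{\chi(t)^2\eta(y)}{a\,\Omega}\in C_c^\infty(V).
\]
Then $\nu J\nabla T=(\chi^2\eta/\Omega)\,\xi$, and $\xi$ is the coordinate vector field $\partial_t$. Hence $\dv(\nu J\nabla T)=2\chi\chi'\eta/\Omega$, and eq.(\ref{eq:weak}) becomes
\[
\int\chi^2\langle\Delta_n/a\rangle dt=\int\Bigl\langle\EE\bigl[2\chi\chi'g_n-\tfrac12\chi^2g_n^2\bigr]\Bigr\rangle dt+o(1).
\]
Completing the square gives eq.(\ref{eq:identity}). (Q.E.D.)

\subsection{Proof of Theorem 3, Inequalities}

In each case we first let $n\to\infty$ for a fixed test function, and then optimize the test function.

(a) Take $\chi=1$ on $[t_2,t_3]$. By the assumption and eq.(\ref{eq:identity}), the upper limit in question is at most $2\int\chi'^2dt$.
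The infimum of $\int\chi'^2dt$ is $(t_2-t_0)^{-1}+(t_1-t_3)^{-1}$, which is approached by smoothing a trapezoid.

(b) We use the substitution familiar from Hardy's inequality. Put $s=\log t$ and $\chi(t)=\sqrt t\,\omega(s)$, where $\omega\in C_c^\infty(\log t_0,\log t_1)$,
and let $b_n=Tg_n-1$. Since $\sigma^2=a/t^2$, $\chi'=(\omega/2+\omega')/\sqrt t$, and $\int\omega\omega'ds=0$, eq.(\ref{eq:identity}) becomes
\begin{equation}\label{eq:hardy}
\int\omega^2\Bigl\langle\frac{\Delta_n}{\sigma^2}-\frac12\Bigr\rangle ds=2\int\omega'^2ds-\frac12\int\bigl\langle\EE[(\omega b_n-2\omega')^2]\bigr\rangle ds+o(1).
\end{equation}
Hence $\limsup_n\inf_V\Delta_n/\sigma^2\leq\frac12+2\int\omega'^2ds/\int\omega^2ds$. The infimum of the last ratio is $\pi^2/\log^2(t_1/t_0)$, which is approached by smoothing one arch of a sine function.

(c) By the assumption, the left side of eq.(\ref{eq:hardy}) has a nonnegative lower limit, so
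\[
\limsup_n\int\bigl\langle\EE[(\omega b_n-2\omega')^2]\bigr\rangle ds\leq4\int\omega'^2ds .
\]
Since $\omega^2b_n^2\leq2(\omega b_n-2\omega')^2+8\omega'^2$, we obtain $\limsup_n\int\omega^2\langle\EE[b_n^2]\rangle ds\leq16\int\omega'^2ds$.
Take $\omega=1$ on $[\log t_2,\log t_3]$ and optimize as in (a). As $b_n^2\,ds=(\lambda_n-\lambda^*+1/T)^2\,t\,dt$, the assertion follows. (Q.E.D.)

\section{Discussions}

\subsection{Why the Penalty Is the Multiplier}

The mechanism is visible at a finite sample size. Let $\EE^{(-i)}_\varphi$ be the posterior average without $X_i$. Direct differentiation gives
\[
\frac{\partial}{\partial\lambda}\CV(\varphi_\lambda)=\EE_{\varphi_\lambda}[T]-\frac1n\sum_{i=1}^n\EE^{(-i)}_{\varphi_\lambda}[T].
\]
Thus an interior minimizer of CV is a point at which the jackknife estimate of the bias of the posterior mean of $T$ is zero.
On the other hand, by the identity in Lemma 1 of \citet{W2015},
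\[
\CV(T\varphi_\lambda)-\CV(\varphi_\lambda)=\frac1n\sum_{i=1}^n\log\EE^{(-i)}_{\varphi_\lambda}[T]-\log\EE_{\varphi_\lambda}[T].
\]
At such a point the right side is nonpositive by Jensen's inequality, for every $n$ and every data set.
A decrease of CV after tuning could be mere overfitting. Lemma \ref{lem:key} shows that a decrease caused by a fixed multiplier is not.

\subsection{Fixed and Estimated Hyperparameters}

There is no conflict with \citet{W2015}, whose theorem concerns $\EE[G(\varphi_\lambda)]$ for a constant $\lambda$.
The proof of eq.(\ref{eq:shift}) displays the difference. Leaving $\lambda^*$ by the amount $1/T$ costs $\tau^2/2$, exactly as $\cM$ predicts.
However, $1/T(\hat w)$ is negatively correlated with the random part of the generalization loss, and this returns $\sigma^2$.

\subsection{Scope of the Results}

The improvement is uniform over the sets $\cQ$ in the regularity conditions, which stay away from the zeros and the critical points of the penalty.
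For a ridge penalty this excludes $w_0=0$, the divergent parameter of \citet{W2015}. There the best hyperparameter is infinite and weaker
shrinkage cannot be expected to help. We make no claim at that point or in shrinking neighborhoods of it,
and hence no claim of domination over the whole parameter set at a finite sample size.

Compactness of $W$ and the slow growth of the search region are used to control tails. A bounded parameter set also permits small gains that
exploit its boundary \citep{Levit,Bickel}. The correction in Theorem \ref{thm:1} does not use the boundary of $W$,
while the terms depending on $t_0$ and $t_1$ in Theorem \ref{thm:3} allow for competitors that do.

\section{Conclusion}

Consistent estimation of the optimal fixed hyperparameter is not the right goal when the penalty is nonnegative.
A prior tuned by CV or WAIC is improved by multiplying it by its own penalty. In the realizable case this amounts to replacing the target
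$\lambda^*$ by $\lambda^*-1/T$, which is sharp and unique in the sense of Theorem \ref{thm:3}.
Whether the correction can be modified so that it loses nothing near the divergent parameters remains a problem for future study.

\end{document}
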